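# The Best Posterior Rate for Hazard Ratios under Bounded Priors in the Partially Linear Additive Cox Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proportional hazards model with at least two binary covariates and an additive nonparametric term, with the baseline hazard eliminated by the Bayesian bootstrap. The additive components are functions of $d$ variables. Both they and the covariate density have Hölder smoothness $p$, and censoring may depend on the binary covariates. We consider all data-independent priors whose posterior keeps the nonparametric term bounded, and prove that the best uniform contraction rate for the log hazard ratios is exactly $n^{-1/2}\vee n^{-2p/(2p+d)}$. Hence such a prior can give root-$n$ inference if and only if $p\ge d/2$. Under purely administrative censoring, the same limit holds for posteriors that are consistent in the supremum norm. The limit is not imposed by the data. With one nonparametric component and $p\le1$, a posterior with stratum-specific baseline hazards attains $n^{-1/2}\vee n^{-4p/(4p+d)}$, which is root-$n$ for $p\ge d/4$.

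**Keywords:** Bayesian bootstrap, incidental parameters, noncollapsibility, partial likelihood, posterior contraction rate.

**MSC2020 subject classifications:** Primary 62F15; secondary 62G20, 62N02.

## 1 Introduction

The proportional hazards model (Cox, 1972) is mostly used to report hazard ratios for a few factors after adjustment for other covariates. When the form of the adjustment is unknown, a standard choice is

$$\lambda(t\mid x,z)=\lambda_0(t)\exp\{\beta'x+f(z)\},\qquad f(z)=\sum_{a=1}^b f_a(z_a),\quad z_a\in[0,1]^d.\tag{1}$$

Kim, Yoo and Kim (2024) put a bounded B-spline prior on an additive link function and the Bayesian bootstrap (BB) prior of Kim and Lee (2003) on the baseline. They prove a nearly minimax contraction rate for the link function. Their analysis of a colon cancer trial uses (1) with six binary covariates and reports credible intervals for $\beta$. Their theory does not give a separate rate for $\beta$, and they ask what happens under other priors.

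If each $f_a$ has smoothness $p$, the optimal rate for $f$ is

$$e_n=n^{-p/(2p+d)}.$$

Root-$n$ theory for the maximum partial likelihood estimator of $\beta$ requires $e_n=o(n^{-1/4})$, that is, $p>d/2$ (Huang, 1999; Zhong et al., 2022). Restrictions of this kind are also usual in semiparametric Bernstein–von Mises theorems (Castillo, 2012a; Ray and van der Vaart, 2020).

One might expect a good prior to remove the restriction. In related models, higher-order estimators attain $n^{-1/2}\vee n^{-4p/(4p+d)}$ (Robins et al., 2008, 2009). In partially linear Gaussian regression, a flat prior on a large spline space centers the posterior at the series estimator, which is root-$n$ consistent for $p>d/4$ (Donald and Newey, 1994).

In this paper we show that this expectation fails in model (1). We take at least two binary covariates, a covariate density of smoothness $p$, and censoring that may depend on $x$. Our contributions are the following.

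1. When $p<d/2$, no data-independent prior gives a BB posterior that keeps $f$ bounded and contracts for $\beta$ uniformly faster than $e_n^2$. The prior may depend on $n$ and $p$ and may couple $\beta$ with $f$. Its posterior need not be consistent for $f$.
2. A bounded B-spline prior attains $n^{-1/2}\vee e_n^2$ for every $p>0$, so the lower bound is exact.
3. For one component and $p<\min(2,d/2)$, a stratified BB posterior is faster by a power of $n$. Discarding the correct assumption of proportional hazards in $z$ thus does better than every bounded data-independent prior that uses it.

There are several earlier negative results. Castillo (2012b) and Hahn et al. (2018) exhibit posterior bias for particular families of priors. Robins and Ritov (1997), Ritov et al. (2014) and Ritov (2025) treat general priors. Their arguments over general priors rest on a competitor that has side information about the design, or on a prior that is not tailored to the target. Here the competitor has no side information, and the prior may be designed for $\beta$ alone.

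The closest idea is the incidental parameter problem (Neyman and Scott, 1948). Arellano and Bonhomme (2009) show by Laplace expansion that smooth priors on fixed effects must in general depend on the data to remove the leading bias. Such an expansion is unavailable for an arbitrary prior on a function. We replace it by an inequality in which the noncollapsibility of the hazard ratio (Gail et al., 1984) turns posterior variance into a bias of known sign.

Section 2 describes the model and the priors, Section 3 states the results, and Section 4 contains concluding remarks. All proofs are in the Supplementary Material that follows.

## 2 Model, prior and posterior

### 2.1 Model and data

A subject has covariates $X\in\{-1,1\}^m$ and $Z\in[0,1]^{bd}$. Its survival time $T^\circ$ has hazard (1) with true values $(\beta^*,f^*,\lambda_0)$, and its censoring time is $C$. The data $\mathcal D_n$ are $n$ independent copies of $O=(X,Z,T,\delta)$, where $T=T^\circ\wedge C$ and $\delta=1\{T^\circ\le C\}$.

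We write $Y(t)=1\{T\ge t\}$, $\mathbb P_n$ for the empirical measure, and $\|\cdot\|_{C^p}$ for the Hölder norm. Constants in $f$ are absorbed by the baseline, so we measure the size of $f$ by $\operatorname{osc}f=\sup f-\inf f$.

### 2.2 Prior

A *prior* is any probability law $\Pi_n$ for $(\beta,f)$, where $f$ is a jointly measurable random function of $z$. It need not make $f$ additive or smooth. It may depend on $n$ and on the class of true laws, but not on the data.

One example is the *spline prior*, a version of the prior of Kim, Yoo and Kim (2024). Let $\phi_1,\dots,\phi_K$ be tensor-product B-splines on $[0,1]^d$ of fixed degree at least $p$, with equally spaced knots and $K\asymp n^{d/(2p+d)}$. Put $f_a=\sum_k\tau_{a,k}\phi_k$. All coordinates of $(\beta,\tau)$ are independent standard normal variables truncated to $[-L,L]$.

### 2.3 BB posterior inference

Integrating out the baseline under the BB prior gives

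$$\Pi_n(d\beta,df\mid\mathcal D_n)\propto L_n(\beta,f)\,\Pi_n(d\beta,df),\qquad L_n(\beta,f)=\prod_{i:\delta_i=1}\frac{e^{\beta'X_i+f(Z_i)}}{\sum_jY_j(T_i)e^{\beta'X_j+f(Z_j)}}.\tag{2}$$

For $b=1$ we also consider a posterior outside model (1). Split $[0,1]^d$ into $K$ equal cubes and give each cube its own baseline with a BB prior. Keep the truncated normal prior on $\beta$. The *stratified posterior* $\Pi_n^{\rm str}(d\beta\mid\mathcal D_n)$ is proportional to that prior times the product of the within-cube partial likelihoods.

## 3 Posterior contraction rates of $\beta$

Fix $p>0$ and $A\ge1$. For small $\gamma>0$, let $\mathcal P_\gamma$ be the class of laws that satisfy the following conditions.

**(A1)** Given $X$, the censoring time is independent of $(T^\circ,Z)$. Also $C\le1$ and $P(C=1\mid X)\ge\gamma$.

**(A2)** $(X,Z)$ has a density $h$ with respect to the uniform law, with $h\ge\gamma$ and $\|h(x,\cdot)\|_{C^p}\le1/\gamma$ for every $x$.

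**(A3)** $\gamma\le\lambda_0\le1/\gamma$ on $[0,1]$, $\max_j|\beta_j^*|\le A$, and $\max_a\|f_a^*\|_{C^p}\le A$.

Condition (A1) allows dropout to differ between the groups defined by $X$. Let $\mathcal P_\gamma^{\rm adm}$ be the subclass with $C\equiv1$.

We say that the posterior has *rate* $\epsilon_n$ if, for every $\gamma$ and every $M_n\to\infty$,

$$\sup_{P\in\mathcal P_\gamma}\mathbb E_P\,\Pi_n(|\beta-\beta^*|>M_n\epsilon_n\mid\mathcal D_n)\to0 .$$

### 3.1 A lower bound for arbitrary priors

**Theorem 1.** *Let $m\ge2$ and $p<d/2$.*

*(a) For every $B<\infty$ there are $\gamma,c>0$ such that every sequence of priors satisfies*

$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal P_\gamma}\mathbb E_P\,\Pi_n\big(|\beta-\beta^*|\le ce_n^2,\ \operatorname{osc}f\le B\mid\mathcal D_n\big)\le\tfrac12 .$$

*(b) There are $B_0,\gamma,c>0$ such that every sequence of priors satisfies*

$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal P_\gamma^{\rm adm}}\mathbb E_P\,\Pi_n\big(|\beta-\beta^*|\le ce_n^2,\ \operatorname{osc}(f-f^*)\le B_0\mid\mathcal D_n\big)\le\tfrac12 .$$

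*If the priors are invariant under $\beta_1\mapsto-\beta_1$, both limits are $0$.*

The theorem assumes nothing about the prior. For an unbounded prior, such as a Gaussian process, it says that the posterior cannot both localize $\beta$ and keep $f$ bounded.

The main step is the next proposition. Under one distribution of the data, each integrated partial likelihood is, with high probability, steeply increasing in $\beta_1$ near the true value. Put $\beta^\circ=(0,\frac12\log2,0,\dots,0)'$.

**Proposition 1.** *Let $m\ge2$, $p<d/2$ and $B<\infty$. There are $\gamma,c>0$, numbers $\varepsilon\asymp e_n^2$, and laws $P_\sigma\in\mathcal P_\gamma$ indexed by a random vector $\sigma$, with the following properties. Every $P_\sigma$ has $\beta^*=\beta^\circ-(\varepsilon/2,0,\dots,0)'$ and $\|f^*\|_\infty=O(e_n)$. For large $n$, every $\beta$ with $|\beta-\beta^\circ|\le\varepsilon$, and every probability measure $\nu$ on $\{\operatorname{osc}f\le B\}$,*

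$$\Pr\Big(\frac{\partial}{\partial\beta_1}\log\int L_n(\beta,f)\,\nu(df)<cn\varepsilon\Big)\le\exp(-n^c).$$

*Here $\sigma$ is drawn first and the data are then drawn from $P_\sigma$. For some $B>0$ the laws can be taken in $\mathcal P_\gamma^{\rm adm}$.*

The reason is as follows. Let $f^*$ and the treatment propensity share a random pattern on $K$ small cells. This adds a confounding term of order $ne_n^2$ to the score for $\beta_1$.

To remove that term the posterior must learn the pattern. How much it can learn is limited by the average posterior variance $V$ of $f(z)$. But posterior variance also lets each subject's outcome influence its own fitted risk. When another covariate has a nonzero effect, this influence adds a term of order $nV$ to the score. We construct a law under which the added term exceeds whatever the posterior removes.

### 3.2 The rate of the spline prior

**Theorem 2.** *Let $p>0$ and $m\ge1$. Let $L$ be large enough, depending only on $A$, $d$ and the spline degree. Then the posterior (2) under the spline prior has rate $n^{-1/2}\vee e_n^2$.*

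Call a posterior *bounded* if there is a $B$ such that $\sup_{P\in\mathcal P_\gamma}\mathbb E_P\Pi_n(\operatorname{osc}f>B\mid\mathcal D_n)\to0$ for every $\gamma$. This holds for priors supported on a fixed bounded set of functions. It also holds for posteriors that are uniformly consistent in the supremum norm.

**Corollary 1.** *Let $m\ge2$ and $p>0$. There is a sequence of priors whose posterior (2) is bounded and has rate $\epsilon_n$ if and only if*

$$\liminf_{n\to\infty}\frac{\epsilon_n}{n^{-1/2}\vee n^{-2p/(2p+d)}}>0 .$$

*In particular, the rate $n^{-1/2}$ is attainable if and only if $p\ge d/2$.*

Thus, for $p<d/2$, no bounded posterior of the form (2) satisfies a uniform root-$n$ Bernstein–von Mises theorem for $\beta$.

### 3.3 The rate of the stratified posterior

**Theorem 3.** *Let $b=1$, $q=\min(p,1)$ and $L\ge A+1$. Take $K\asymp n\vee n^{2d/(4q+d)}$. Then $\Pi_n^{\rm str}(\cdot\mid\mathcal D_n)$ has rate $n^{-1/2}\vee n^{-4q/(4q+d)}$.*

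Theorem 3 applies the matched-set likelihood of Holt and Prentice (1974). For $p\le1$ its exponent is that of Robins et al. (2008). It shows that the barrier in Theorem 1 is not an information bound.

For example, consider a Lipschitz effect of four continuous covariates. The best bounded posterior in the correct model has rate $n^{-1/3}$, while the stratified posterior has rate $n^{-1/2}$. When $b=1$ and $d\le4$, there is a polynomial gap for every $p<d/2$.

## 4 Concluding remarks

Within model (1), undersmoothing, hyperpriors and prior dependence between $\beta$ and $f$ cannot improve the rate of the ordinary spline prior, as long as the posterior stays bounded. Enlarging the model can.

The lower bound is a worst-case statement, and the unfavorable law changes with $n$. It does not cover priors built from the observed covariates, such as the propensity-dependent priors of Ray and van der Vaart (2020). We do not know whether it holds for $m=1$, or whether a posterior with diverging $\operatorname{osc}f$ can avoid it. We have exhibited a faster procedure only for $b=1$ and $p<2$, and we do not claim that its rate is minimax.

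## Supplementary Material

### S1 Proof of Proposition 1

The aligned random perturbations below follow Robins et al. (2009). Deleting one observation from a Gibbs measure, and combining convexity with concentration of its normalizing constant, are standard devices for spin glasses (Talagrand, 2011).

Case (a) refers to a general $B$, and case (b) to administrative censoring. Let $\eta\in(0,0.1)$ be a small constant, fixed at the end of Lemma 3. In Sections S1.1–S1.3, the constant $c$ and those in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(B,m,b,d,p)$. The sample size is large, depending on $\eta$. In case (b) we take $B=\eta$ and use the constants that belong to $B=1$.

#### S1.1 The unfavorable laws

Let $W$ be the first coordinate of $X$. Put $r_\beta=\sqrt2e^{\beta'X}$ and $r^\circ=r_{\beta^\circ}\in\{1,2\}$.

Under the base law $P^\circ$, the hazard is $\eta r^\circ$ and $r^\circ$ is uniform on $\{1,2\}$. The vector $Z$ and the last $m-2$ coordinates of $X$ are independent, uniform, and independent of $(W,r^\circ,C)$. The remaining choices are as follows.

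- **Case (a).** $C$ is uniform on $\{\frac12,1\}$ and independent of $r^\circ$. The conditional mean of $W$ given $(r^\circ,C)$ is $0$ when $C=1$, $-\frac12$ at $(1,\frac12)$, and $\frac34$ at $(2,\frac12)$.
- **Case (b).** $C=1$. The conditional mean of $W$ is $-\frac12$ when $r^\circ=1$ and $\frac14$ when $r^\circ=2$.

For $t\in[0,1]$ let

$$y(t)=P^\circ[Y(t)r^\circ]\asymp1,\qquad w(t)=P^\circ[Y(t)r^\circ W]/y(t).$$

Then $w=w_0+O(\eta)$, where $w_0(t)=\frac16 1\{t\le\frac12\}$ in case (a) and $w_0=0$ in case (b). Define

$$J(t)=P^\circ[(r^\circ)^2(W-w_0(t))1\{C\ge t\}],\qquad J_0(t)=P^\circ[(r^\circ)^2(W-w_0(t))\,C\,1\{C\ge t\}].$$

In case (a) with $t\le\frac12$, the events $C=\frac12$ and $C=1$ contribute $\frac{10}{24}$ and $-\frac5{24}$ to $J(t)$. This and a direct calculation in case (b) give

$$\text{(a)}\quad J(t)=\tfrac5{24}1\{t\le\tfrac12\},\ \ J_0=0;\qquad\qquad\text{(b)}\quad J=J_0=\tfrac14.\tag{S1}$$

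Fix a smooth $\psi\ne0$ supported in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$. Split the range of $z_1$ into $K=N^d$ equal cells. Let $\psi_l$ be the copy of $\psi$ on cell $l$, with the same height. For independent $\sigma_l$ uniform on $[-1,1]$, put $v=\sum_l\sigma_l\psi_l$. Set

$$\alpha=c_0N^{-p},\qquad\rho=\sqrt\eta\,\alpha,\qquad\varepsilon=\eta\rho\alpha,$$

where $c_0$ is small enough that $\|\alpha v\|_{C^p}\le1$. Let $N$ be the smallest integer with

$$n\rho\alpha/K\le\eta.\tag{S2}$$

For fixed $\eta$, the number $\alpha$ is of order $e_n$ and $\varepsilon$ is of order $e_n^2$.

Let $\widetilde W=W-P^\circ W$, and let $r^*=r_{\beta^*}$ with $\beta^*$ as in the proposition. Under $P_\sigma$, the vector $(X,C,Z)$ has density $1+\rho v(Z)\widetilde W$ with respect to $P^\circ$, and the hazard is $\eta r^*e^{\alpha v(Z)}$.

Then $Z$ is still uniform, and the law of $C$ given $(X,Z)$ is unchanged. Hence $P_\sigma$ belongs to the required class for some $\gamma=\gamma(\eta)$. The law of $O$ has density $1+O(\alpha)$ with respect to its law under $P^\circ$.

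**Lemma 1.** *Let $r=r_\beta$ with $|\beta-\beta^\circ|\le\varepsilon$, and let $|u|\lesssim1$. There is a nonrandom function $\kappa(t)\asymp\rho$, free of $u$ and $\beta$, such that*

$$P_\sigma[Y(t)ru(Z)]=y(t)\!\int\! u+O(\rho),\qquad P_\sigma[Y(t)r(W-w(t))u(Z)]=\kappa(t)\!\int\! vu+O(\eta\alpha^2).$$

*Proof.* For a function $g$ of $X$,

$$P_\sigma[Y(t)g\,u(Z)]=P^\circ\Big[Y(t)g\int u\,(1+\rho v\widetilde W)\exp\{-\eta t(r^*e^{\alpha v}-r^\circ)\}\,dz\Big].$$

The factor multiplying $u$ equals $1+v(\rho\widetilde W-\eta\alpha tr^\circ)+O(\eta\alpha^2)$. Also $r=r^\circ+O(\eta\alpha^2)$ and $P^\circ[Yr^\circ(W-w)]=0$. Both expansions follow, with

$$\kappa(t)=P^\circ[Yr^\circ(W-w)(\rho\widetilde W-\eta\alpha tr^\circ)]=\rho\big\{P^\circ[Yr^\circ(W-w)^2]+O(\sqrt\eta)\big\}\asymp\rho.\qquad\square$$

#### S1.2 Deleting subjects

Fix $\beta$ and $\nu$ as in the proposition, and write $r=r_\beta$. Regard $\nu$ as a law for $u=e^f/\int e^f$. Then $\int u=1$ and $e^{-B}\le u\le e^B$. Define

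$$S_0(t)=\mathbb P_n[Y(t)ru(Z)],\qquad S_1(t)=\mathbb P_n[Y(t)r(W-w(t))u(Z)],\qquad\widetilde S_0=S_0\vee\tfrac18e^{-B},$$

and, for $\theta\in[-\eta,0]$,

$$U=\sum_i\delta_i\Big\{W_i-w(T_i)-\frac{S_1(T_i)}{\widetilde S_0(T_i)}\Big\},\qquad H=\sum_i\delta_i\log\frac{u(Z_i)}{\widetilde S_0(T_i)}+\theta U .$$

Let $\langle\cdot\rangle$ and $\operatorname{sd}$ denote the mean and standard deviation under the probability measure proportional to $e^Hd\nu$. This measure depends on the data but not otherwise on $\sigma$. The symbol $\mathbb E$ averages over both $\sigma$ and the data.

Let $\Omega$ be the event

$$\mathbb P_nY(1)\ge\tfrac13,\qquad\sup_t\big|\mathbb P_n[\delta1\{T\le t\}/y(T)]-\eta t\big|\le\eta^2 .$$

Under $P^\circ$, the first average has mean at least $0.4$ and the second has mean $\eta t$. Hoeffding's inequality and monotonicity in $t$ show that $\Pr(\Omega^c)$ is exponentially small in $n$. We absorb its contribution to expectations into terms $O(1/n)$.

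On $\Omega$ the truncation of $S_0$ is inactive. Hence, at $\theta=0$,

$$\langle U\rangle=\frac{\partial}{\partial\beta_1}\log\int L_n(\beta,f)\,\nu(df)\qquad\text{on }\Omega.\tag{S3}$$

Put $\zeta=S_0/y-1$ and $\xi=S_1/y$, and define

$$D(z)=\operatorname{sd}(u(z)),\qquad R(t)^2=\langle\zeta(t)^2+\xi(t)^2\rangle+1/n,$$

$$V=\mathbb E\int D(z)^2dz,\qquad Q=\sup_t\mathbb E R(t)^2 .$$

Let $\bar D(z)$ be the average of $D$ over the cell containing $z$, and let $\bar R=n^{-1}\sum_i\delta_iR(T_i)$. All these quantities are $O(1)$.

For a set $I$ of at most three subjects, an index $I$ means that those subjects are deleted from every sum, with the factor $1/n$ retained. Deleting a subject changes $S_0$ and $S_1$ by $O(1/n)$, and $U$ and $H$ by $O(1)$.

We use two elementary facts.

- If the density ratio of two probability measures lies in $[1/M,M]$, then so does the ratio of the two variances of any function.
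- Tilting a measure by $e^\chi$, with $\chi=O(1)$, changes the mean of a function $g$ by $O(\operatorname{sd}(g)\operatorname{sd}(\chi))$. Indeed, the derivative of the mean along the tilts $e^{s\chi}$ is a covariance.

The first fact gives $D_I\asymp D$ and $R_I\asymp R$ pointwise.

**Lemma 2.** *(i) On $\Omega$, for $|I|\le1$ and $j\notin I$,*

$$H_I-H_{I\cup\{j\}}=\mathrm{const}+\delta_j\log u(Z_j)-\Lambda_ju(Z_j)+\chi_j .$$

*The constant and $\Lambda_j=\eta r_j^\circ T_j+O(\eta^2)$ do not depend on $u$. Moreover $\chi_j=O(1)$ and $\operatorname{sd}(\chi_j)\lesssim\delta_jR(T_j)+\bar R+1/n$. Consequently*

$$|\langle g\rangle_I-\langle g\rangle_{I\cup\{j\}}|\lesssim\operatorname{sd}(g)\,\Gamma_j,\qquad\Gamma_j=(\delta_j+\eta)D(Z_j)+\delta_jR(T_j)+\bar R+1/n.\tag{S4}$$

*(ii) Let $|I|\le2$. For any $j$, the expectation of $\prod_{i\in I}\delta_i$ times $D(Z_j)^2$ or $\bar D(Z_j)^2$ is $O(\eta^{|I|}V)$. The expectation of $\prod_{i\in I}\delta_i$ times $R(t)^2$, or times $R(T_j)^2$ with $j\in I$, is $O(\eta^{|I|}Q)$.*

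*Proof.* (i) Let $\omega=|\zeta|+|\xi|+1/n$. Subject $j$'s own term in $H_I$ is a constant plus $\delta_j\log u(Z_j)+O(\delta_j\omega(T_j))$.

Inserting $j$ changes the term of another failure $i$ by

$$-\frac{Y_j(T_i)r_ju(Z_j)}{n\,y(T_i)}\big\{1+\theta(W_j-w(T_i))\big\}+O\Big(\frac{\omega(T_i)}n\Big).$$

This is a first-order expansion of $\log S_0$ and $S_1/S_0$. Summing over $i$ and using the definition of $\Omega$ and $|\theta|\le\eta$ gives the stated $\Lambda_j$. Minkowski's inequality bounds $\langle\chi_j^2\rangle^{1/2}$. The tilting bound then gives (S4).

(ii) Replace $D$ or $R$ by its comparable version with all the named subjects deleted. Given $\sigma$, that version is independent of those subjects. Each $Z_j$ is uniform, and the subdensity of $(T_j,Z_j)$ on $\{\delta_j=1\}$ is $O(\eta)$. Integration gives the bounds. $\square$

We apply part (ii) to products through the Cauchy–Schwarz inequality. When $\bar R$ is expanded, summands whose index repeats another named subject contribute $O(1/n)$.

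#### S1.3 The mean of the score

**Lemma 3.** *If $\eta$ is small enough, then $\mathbb E\langle U\rangle\ge cn\varepsilon$ for large $n$, uniformly in $\theta\in[-\eta,0]$, $\beta$ and $\nu$.*

*Proof.* **Step 1: the risk-set averages.** Fix $t$. Each of $\zeta(t)$ and $\xi(t)$ has the form $\bar k=n^{-1}\sum_ik(O_i,u)$ with $k$ bounded. By Lemma 1, $P_\sigma k=O(\rho)$.

Let $\bar k_1$ omit the first summand. By exchangeability and (S4),

$$\mathbb E\langle\bar k^2\rangle=\mathbb E\langle k(O_1,u)\bar k_1\rangle_{\{1\}}+O\big(\mathbb E[R(t)\Gamma_1]+1/n\big).$$

Integrating out $O_1$ bounds the first term by $O(\rho\sqrt Q)$. Lemma 2(ii) then gives

$$Q\lesssim\rho\sqrt Q+\eta\sqrt{QV}+\eta Q+1/n .$$

For small $\eta$, and $n$ so large that $1/n\le\rho^2$, it follows that

$$Q\lesssim\eta^2V+\rho^2.\tag{S5}$$

**Step 2: decomposition.** We have $|S_1/\widetilde S_0-\xi|\lesssim|\xi\zeta|$. Put

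$$G=Y_2(T_1)r_2(W_2-w(T_1))/y(T_1).$$

Exchangeability and Lemma 2(ii) give

$$n^{-1}\mathbb E\langle U\rangle=E_1-E_2-E_3+O(\eta Q+1/n),\tag{S6}$$

where

$$E_1=\mathbb E[\delta_1(W_1-w(T_1))],\qquad E_2=\mathbb E[\delta_1G\langle u(Z_2)\rangle_{\{2\}}],$$

$$E_3=\mathbb E\big[\delta_1G\{\langle u(Z_2)\rangle-\langle u(Z_2)\rangle_{\{2\}}\}\big].$$

These are the confounding, the part of it that the posterior removes, and the influence of a subject on its own fitted risk.

**Step 3: the confounding.** Apply Lemma 1 with $r^*$ and $u=e^{\alpha v}$. Since $\int v=0$, we have $\mathbb E\int ve^{\alpha v}\gtrsim\alpha\,\mathbb E\int v^2\gtrsim\alpha$. Therefore

$$E_1=\eta\int_0^1\mathbb E\,P_\sigma[Y(t)r^*(W-w(t))e^{\alpha v}]\,dt\ \ge\ c\eta\rho\alpha-O(\eta^2\alpha^2).\tag{S7}$$

**Step 4: the part removed.** Integrating out $O_2$ with Lemma 1 gives

$$E_2=\sum_l\mathbb E[\sigma_l\Phi_l]+O(\eta^2\alpha^2),\qquad\Phi_l=\delta_1\frac{\kappa(T_1)}{y(T_1)}\Big\langle\int\psi_lu\Big\rangle_{\{2\}}.$$

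The variable $\Phi_l$ depends only on the data. The score of one observation for $\sigma_l$ is

$$s_l(O)=\psi_l(Z)\Big\{\frac{\rho\widetilde W}{1+\rho v(Z)\widetilde W}+\alpha\big(\delta-\eta r^*e^{\alpha v(Z)}T\big)\Big\}.$$

It has $P_\sigma$-mean zero, and $|s_l|\lesssim\alpha|\psi_l(Z)|$. Integration by parts on $[-1,1]$ yields

$$\mathbb E[\sigma_l\Phi_l]=\sum_{j\ne2}\mathbb E\big[\tfrac12(1-\sigma_l^2)\,\Phi_l\,s_l(O_j)\big].$$

Since $|\Phi_l|\lesssim\rho/K$, the terms with $j=1$ sum over $l$ to $O(\rho\alpha/K)=O(1/n)$.

For $j\ge3$, the expectation becomes zero if $\langle\cdot\rangle_{\{2\}}$ is replaced by $\langle\cdot\rangle_{\{2,j\}}$. We bound the effect of this replacement by (S4), using $\operatorname{sd}(\int\psi_lu)\le\bar D(z)/K$ for $z$ in cell $l$. These terms sum to at most a constant times

$$\frac{n\rho\alpha}K\big\{\mathbb E[\delta_1\bar D(Z_3)\Gamma_3]+1/n\big\}.$$

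By (S2) and Lemma 2(ii),

$$|E_2|\lesssim\eta^3(V+Q)+\eta^2\alpha^2+1/n.\tag{S8}$$

**Step 5: self-influence.** Let $\mu$ and $s^2$ be the mean and variance of $u(Z_2)$ under $\langle\cdot\rangle_{\{2\}}$.

Tilting by $u(Z_2)$ raises the mean by exactly $s^2/\mu$. Tilting by $e^{-\Lambda_2u(Z_2)}$ lowers the mean by $\Lambda_2(1+O(\eta))$ times the variance. Hence, on $\Omega$, Lemma 2(i) gives

$$\langle u(Z_2)\rangle-\mu=s^2\Big\{\frac{\delta_2}\mu-(1-\delta_2)\eta r_2^\circ T_2+O(\eta\delta_2+\eta^2)\Big\}+O\big(s\operatorname{sd}(\chi_2)\big).$$

By Lemma 2(ii), the two error terms contribute $O(\eta^3V+\eta^2\sqrt{VQ}+1/n)$ to $E_3$.

For the main term, condition on $\sigma$, $Z_2$ and all other subjects. This fixes $\mu$, $s$ and $t=T_1$. The conditional law of $(X_2,T_2,\delta_2)$ has density $1+O(\alpha)$ with respect to its base law, and $\alpha\le\eta$ for large $n$. Under the base law,

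$$P^\circ[Y(t)r^\circ(W-w(t))\,\delta]=\eta\{J_0(t)-tJ(t)\}+O(\eta^2),$$

$$P^\circ[Y(t)r^\circ(W-w(t))(1-\delta)\,\eta r^\circ T]=\eta J_0(t)+O(\eta^2).$$

The conditional mean of $G$ times the main term is therefore

$$\frac{\eta s^2}{y(t)}\Big\{-\frac{tJ(t)}\mu+J_0(t)\Big(\frac1\mu-1\Big)+O(\eta)\Big\}.$$

By (S1), the middle term vanishes in case (a). It is $O(\eta)$ in case (b), because there $\mu=1+O(\eta)$. In both cases $J(t)\ge\frac5{24}1\{t\le\frac12\}$.

Since $s\asymp D_{\{1,2\}}(Z_2)$, integrating out subjects 1 and 2 gives $\mathbb E[\delta_1T_11\{T_1\le\frac12\}s^2]\gtrsim\eta V$. Thus

$$E_3\le-c\eta^2V+O\big(\eta^3V+\eta^2\sqrt{VQ}+1/n\big).\tag{S9}$$

**Step 6: conclusion.** Note that $\eta^2\sqrt{VQ}\le\eta^3V+\eta Q$ and $\eta\rho^2=\eta^2\alpha^2=\sqrt\eta\,\varepsilon$. Combining (S5)–(S9) gives

$$n^{-1}\mathbb E\langle U\rangle\ge\{c-O(\sqrt\eta)\}\,\varepsilon+\{c-O(\eta)\}\,\eta^2V-O(1/n).$$

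Fix $\eta$ so that both braces exceed $c/2$. Since $n\varepsilon\to\infty$, the lemma follows. $\square$

#### S1.4 From the mean to a probability bound

Constants may now depend on $\eta$. The function $\Psi(\theta)=\log\int e^Hd\nu$ is convex, with derivative $\langle U\rangle$. Hence

$$\Psi'(0)\ge\Xi:=\{\Psi(0)-\Psi(-\eta)\}/\eta .$$

Integrating Lemma 3 over $\theta$ gives $\mathbb E\,\Xi\ge cn\varepsilon$.

We use the inequality of McDiarmid (1989). If a function of independent variables changes by at most $c_i$ with its $i$th argument, it falls $x$ below its mean with probability at most $\exp(-2x^2/\sum c_i^2)$.

Given $\sigma$, replacing one observation changes $\Xi$ by $O(1)$, so the sum of squared changes is $O(n)$.

Changing one $\sigma_l$ moves $P_\sigma$ by $O(\alpha/K)$ in total variation. By coupling, it changes $\mathbb E(\Xi\mid\sigma)$ by $O(n\alpha/K)$. The sum of these squared changes is $O(n^2\alpha^2/K)$, which is $O(n)$ by (S2).

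Two applications of the inequality give

$$\Pr(\Xi<cn\varepsilon/2)\le2\exp(-c'n\varepsilon^2).$$

Since $n\varepsilon^2\asymp n^{(d-2p)/(d+2p)}$ and $p<d/2$, the proposition follows from (S3). $\square$

### S2 Proof of Theorem 1

Let $\beta^R$ be $\beta$ with the sign of its first coordinate reversed. Define

$$M(S)=\int_SL_n(\beta,f)\,d\Pi_n,\qquad M^R(S)=\int_SL_n(\beta^R,f)\,d\Pi_n,$$

$$S_\pm=\{|\beta-\beta^\circ|\le\varepsilon,\ \pm\beta_1\ge\varepsilon/4,\ \operatorname{osc}f\le B\}.$$

Partition $S_\pm$ according to cubes of side $1/n$ in $\beta$. For each piece of positive prior mass, choose a value $\bar\beta$ in the piece, and let $\nu$ be the conditional prior law of $f$ on the piece. Replacing $\beta$ by $\bar\beta$ changes $\log L_n$ by $O(1)$, and the same holds after reflection.

Apply Proposition 1 to each $\nu$ on a grid of mesh $n^{-2}$ along the segment from $\bar\beta^R$ to $\bar\beta$. There are polynomially many pairs of a piece and a grid point. The second derivative of $\log\int L_nd\nu$ in $\beta_1$ is $O(n^2)$. So, with probability tending to one, the first derivative exceeds $cn\varepsilon/2$ on all these segments.

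Each segment has length at least $\varepsilon/2$. Integrating along the segments and summing over pieces gives

$$M^R(S_+)\le e^{-c'n\varepsilon^2}M(S_+),\qquad M(S_-)\le e^{-c'n\varepsilon^2}M^R(S_-).\tag{S10}$$

Let $\mathcal D_n^R$ be the data with every $W_i$ replaced by $-W_i$. Given $\sigma$, these data come from a law in the same class, with true coefficient $(\beta^*)^R$ and the same $f^*$. The posterior given $\mathcal D_n^R$ is proportional to $M^R$.

Put $\pi_-=\Pi_n(S_-\mid\mathcal D_n)$ and $\pi_+=\Pi_n(S_+\mid\mathcal D_n^R)$. By (S10), $\pi_-\pi_+\le e^{-2c'n\varepsilon^2}$. Since $\pi_-+\pi_+\le1+\pi_-\pi_+$,

$$\mathbb E\pi_-+\mathbb E\pi_+\le1+o(1).$$

The set $S_-$ contains $\{|\beta-\beta^*|\le\varepsilon/4,\ \operatorname{osc}f\le B\}$, and $S_+$ contains the corresponding set for $(\beta^*)^R$. One of the two expectations is at most $\frac12+o(1)$. The same is then true conditionally on some value of $\sigma$. This proves (a).

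For (b), use the administrative case of Proposition 1 and take $B_0=B/2$. For large $n$, $\operatorname{osc}(f-f^*)\le B_0$ implies $\operatorname{osc}f\le B$.

If the prior is invariant under the reflection, then $M^R(S_-)=M(S_+)$. In that case (S10) gives $\mathbb E\pi_-\to0$. $\square$

### S3 Proofs of Theorem 2 and Corollary 1

All bounds are uniform over $\mathcal P_\gamma$. We use three standard spline facts (Schumaker, 2007).

- The $\phi_k$ are nonnegative and sum to one.
- Every spline $k$ satisfies $\|k\|_\infty\lesssim\sqrt K\|k\|_{L^2}$.
- Every $g\in C^p$ has a spline approximant with coefficients $O(\|g\|_\infty)$ and uniform error $O(\|g\|_{C^p}K^{-p/d})$.

Write $\vartheta=(\beta,\tau)$, $g=\beta'x+f(z)$ and $\ell(g)=\log L_n$. Let $g^*$ be the true predictor. Let $\bar g$ be its approximant, with parameter $\bar\vartheta$, so that $\|\bar g-g^*\|_\infty\lesssim e_n$. Choose $L$ so that all coordinates of $\bar\vartheta$ lie in $[-L+1,L-1]$.

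Let $\mathcal V$ be the linear span of the prior's predictors. Let $\|k\|^2$ and $\|k\|_n^2$ be the variances of $k$ under the uniform and empirical laws. Posterior expectation is denoted by $E_\Pi$. Note that $K\asymp ne_n^2$.

**Step 1: curvature.** The second and third derivatives of $-\ell$ are sums, over failures, of central moments under the risk-set weights. With probability tending to one, a positive fraction of the subjects fail and a positive fraction reach time 1. For bounded $g$, every nonzero weight is then of order $1/n$. Thus

$$n\min_\mu\mathbb P_n[Y(1)(k-\mu)^2]\lesssim-\ell''(g)[k,k]\lesssim n\|k\|_n^2,\qquad|\ell'''(g)[k,k,k']|\lesssim n\|k\|_n^2\|k'\|_\infty.$$

We use the matrix Chernoff inequality (Tropp, 2012) in the following form. Take independent positive semidefinite matrices of dimension and norm $O(K)$, whose common mean has eigenvalues of order one. Their average also has eigenvalues of order one, except with probability $O(Ke^{-cn/K})$.

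Apply this to the empirical Gram matrices of an orthonormal basis of $\mathcal V$, with and without the weight $Y(1)$. With probability tending to one,

$$-\ell''(g)[k,k]\asymp n\|k\|^2\asymp n\|k\|_n^2\qquad(k\in\mathcal V).\tag{S11}$$

The score $\ell'(g^*)[k]$ is a martingale integral with variance $O(n\|k\|^2)$. Summing over an orthonormal basis and then moving from $g^*$ to $\bar g$ gives

$$|\ell'(\bar g)[k]|\le O_P(ne_n)\|k\|\quad\text{uniformly in }k\in\mathcal V.$$

**Step 2: integration by parts.** Let $\pi$ be the posterior density of $\vartheta$, with marginal densities $\pi_j$. Put $F=\sum_j\{\pi_j(L)+\pi_j(-L)\}$. The divergence theorem for the field $(\vartheta-\bar\vartheta)\pi$ gives

$$F\le\dim\vartheta+E_\Pi[(\vartheta-\bar\vartheta)'\nabla\log\pi].\tag{S12}$$

The prior contributes $O(K)$ to the right side. By Step 1,

$$F+cnE_\Pi\|g-\bar g\|^2\le O(K)+O_P(ne_n)E_\Pi\|g-\bar g\|.$$

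It follows that

$$F=O_P(ne_n^2),\qquad E_\Pi\big(\|g-g^*\|^2+\|g-g^*\|_n^2\big)=O_P(e_n^2).\tag{S13}$$

Now let $\bar k\in\mathcal V$ have bounded coefficients. Integration by parts in that constant direction gives

$$|E_\Pi\,\ell'(g)[\bar k]|\lesssim F+K=O_P(ne_n^2).\tag{S14}$$

**Step 3: least favorable directions.** With $\Lambda_0(t)=\int_0^t\lambda_0$, put

$$\omega_t(x,z)=h(x,z)P(C\ge t\mid X=x)\lambda_0(t)e^{g^*}\exp\{-\Lambda_0(t)e^{g^*}\}.$$

This weight is bounded below and has bounded $C^p$ norm in $z$. Let $m_tk$ be the $\omega_t$-weighted mean of $k$, and define

$$\mathcal I(k,k')=\int_0^1\!\!\int(k-m_tk)(k'-m_tk')\,\omega_t\,d(x,z)\,dt .$$

Then $\mathcal I(k,k)\asymp\|k\|^2$.

Let $k_j=x_j-\sum_ak_{ja}(z_a)$ be the residual of $x_j$ after $\mathcal I$-projection on the additive functions, with each $k_{ja}$ centered. The $k_{ja}$ have bounded $L^2$ norms. Since $\|\beta'x+f(z)\|\ge|\beta|$, the matrix $\Sigma=(\mathcal I(k_j,k_l))$ has eigenvalues bounded below.

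Orthogonality to all functions of $z_a$ means that

$$k_{ja}(z_a)\iint\omega_t\,d(x,z_{-a})\,dt=\iint\Big(x_j-\sum_{a'\ne a}k_{ja'}-m_tk_j\Big)\omega_t\,d(x,z_{-a})\,dt .$$

On the right, only $\omega_t$ depends on $z_a$. Hence $\|k_{ja}\|_{C^p}\lesssim1$. So there is $\bar k_j\in\mathcal V$ with bounded coefficients and $\|\bar k_j-k_j\|_\infty\lesssim e_n$.

**Step 4: the empirical information.** Uniformly over $k$ in the span of $\mathcal V$ and $g^*$,

$$|-n^{-1}\ell''(g^*)[k,\bar k_j]-\mathcal I(k,\bar k_j)|\le O_P(e_n)\|k\|.\tag{S15}$$

To prove this, center $k$. Put $S_k(t)=\mathbb P_n[Y(t)e^{g^*}k]$ and $\bar N(t)=\mathbb P_n[\delta1\{T\le t\}]$. Then

$$-n^{-1}\ell''(g^*)[k,\bar k_j]=\int\Big(\frac{S_{k\bar k_j}}{S_{\mathbf 1}}-\frac{S_kS_{\bar k_j}}{S_{\mathbf 1}^2}\Big)d\bar N .$$

The form $\mathcal I(k,\bar k_j)$ is the same expression with every $S$ and $\bar N$ replaced by its expectation.

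Symmetrization and Doob's maximal inequality give $\mathbb E\sup_t|S_k-\mathbb ES_k|^2\lesssim\|k\|_{L^2}^2/n$ for each fixed $k$. Sum this over an orthonormal basis, and over its products with $\bar k_j$. Replacing the $S$'s by their expectations then costs $O_P(\sqrt{K/n})\|k\|$.

The resulting integrand has supremum and total variation $O(\|k\|)$. By integration by parts, replacing $\bar N$ costs $O_P(n^{-1/2})\|k\|$. This proves (S15).

**Step 5: conclusion.** Taylor's formula gives

$$\ell'(g)[\bar k_j]=\ell'(g^*)[\bar k_j]+\ell''(g^*)[g-g^*,\bar k_j]+O(n\|g-g^*\|_n^2).$$

The first term on the right is $O_P(\sqrt n)$. Taking posterior expectations and using (S13)–(S15) gives

$$\mathcal I(E_\Pi g-g^*,\bar k_j)=O_P(n^{-1/2}+e_n^2).$$

Replacing $\bar k_j$ by $k_j$ costs $O_P(e_n^2)$. It turns the left side into the $j$th coordinate of $\Sigma(E_\Pi\beta-\beta^*)$. So the posterior mean has the claimed rate.

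By (S11), $-\log\pi-cn|\beta|^2/2$ is convex. Marginalization preserves log-concavity, so the marginal of $\beta$ is $cn$-strongly log-concave. Such a law has covariance at most $(cn)^{-1}$ times the identity (Brascamp and Lieb, 1976). Chebyshev's inequality completes the proof of Theorem 2. $\square$

*Proof of Corollary 1.* Sufficiency is Theorem 2. For necessity, suppose that the ratio tends to zero along a subsequence. Choose $M_n\to\infty$ with $M_n\epsilon_n=o(n^{-1/2}\vee e_n^2)$ along it.

If $p<d/2$, this contradicts Theorem 1(a).

If $p\ge d/2$, take two laws that differ only by $c/\sqrt n$ in $\beta_1^*$. For small $c$, the two samples are within total variation distance $\frac12$. The balls of radius $M_n\epsilon_n$ around the two true values are eventually disjoint. Their expected posterior masses then sum to at most $\frac32$, so they cannot both tend to one. $\square$

### S4 Proof of Theorem 3

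Put $I_n=n^2/K$ and $\Delta=K^{-q/d}$. Then $I_n\to\infty$ and $\Delta^2\lesssim I_n^{-1/2}$, and the claimed rate is of order $I_n^{-1/2}$.

**The score.** Within a cube, the density of $Z$ given $X=x$ and $T\ge t$ is proportional to

$$h(x,z)\exp\{-\Lambda_0(t)e^{\beta^{*\prime}x+f^*(z)}\}.$$

Relative to the uniform law on the cube, it is $1+O(\Delta)$, and the deviation integrates to zero. Also $e^{f^*}$ is within $O(\Delta)$ of its cube average $\bar u$. Therefore

$$\mathbb E\big[e^{f^*(Z)}\mid X=x,\ T\ge t,\ \text{cube}\big]=\bar u+O(\Delta^2).$$

Condition on the cube memberships. In the filtration that omits the exact values of $Z$, subject $i$ has failure intensity $Y_i(t)\lambda_0(t)e^{\beta^{*\prime}X_i}\{\bar u+O(\Delta^2)\}$. The term $\bar u$ cancels in the compensator of the within-cube score at $\beta^*$.

A cube with $n_l\ge2$ subjects thus has a score of size $O(n_l)$ and mean $O(n_l\Delta^2)$. Other cubes have score zero. The cubes are conditionally independent, and $\mathbb E\sum_ln_l(n_l-1)\lesssim I_n$. Hence the total score is

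$$O_P(I_n\Delta^2+I_n^{1/2})=O_P(I_n^{1/2}).$$

**The curvature.** For each $j\le m$, count the cubes with the following three properties:

- the cube contains exactly two subjects;
- their vectors $X$ differ exactly in coordinate $j$;
- one of them fails and the other reaches time 1.

Since $K\gtrsim n$, this count has mean of order $I_n$. Resampling one subject changes it by at most two, and does so with probability $O(n/K)$. By the Efron–Stein inequality its variance is $O(I_n)$.

Each counted cube contributes a positive multiple of the $j$th coordinate projection to the negative Hessian. The multiple is bounded below on $[-L,L]^m$. All other contributions are positive semidefinite. So, with probability tending to one, the log likelihood is $cI_n$-strongly concave on $[-L,L]^m$.

**Conclusion.** Apply (S12) to the stratified posterior, with $\bar\vartheta=\beta^*$. This gives

$$cI_nE_\Pi|\beta-\beta^*|^2\le O(1)+O_P(I_n^{1/2})E_\Pi|\beta-\beta^*|.$$

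Thus $E_\Pi|\beta-\beta^*|^2=O_P(1/I_n)$, uniformly over $\mathcal P_\gamma$. $\square$
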